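# Short Proofs of Levitin-Polyak Well-Posedness for Monotone Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of Wang's two sufficient conditions for the (generalized) Levitin-Polyak well-posedness of a continuous, monotone and convex vector equilibrium problem in finite dimensions. The first condition asks for solvability, coercivity and a segment condition on the feasible set. The second asks for a cone-concave constraint and for nonempty compact solution sets of all linear scalarizations. Both follow from one elementary lemma. The first proof no longer needs differentiability. The second uses a single separation in place of a sequence of multipliers, weak\* compactness and a recession-cone criterion.

**Keywords:** Vector equilibrium problems; Levitin-Polyak well-posedness; Monotonicity; Scalarization

## 1 Introduction and preliminaries

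Well-posedness in the sense of Levitin and Polyak [5] requires that points which are nearly feasible and nearly optimal accumulate at solutions. Deng [2] related well-posedness in vector optimization to coercivity and to associated scalar problems. Huang and Yang [4] treated vector variational inequalities with functional constraints, and Li and Li [6] and Peng, Wang and Zhao [8] treated vector equilibrium problems. For monotone problems of the last kind, Wang [10] obtained two sufficient conditions. His first proof uses the gradient inequality for a Gateaux differentiable cone-convex map. His second chooses a multiplier for each approximate solution, takes a weak\* limit, and invokes a recession-cone criterion of Flores-Bazán [3]. These are the only proofs we know in this generality.

This paper proves both theorems of [10], and both corollaries stated there, without those tools. We consider the vectors that eventually bound $h(x_n,y)/\|x_n\|$ from above along an unbounded sequence of approximate solutions. Three elementary properties of these bounds give both results. The criteria are Wang's, and our contribution is the argument. Normalizing an unbounded sequence and moving along segments are standard devices, also used in [10], and the test point in Theorem 2.1 is taken from there. The last step of Theorem 2.2 is Minty's classical argument [7] (see [1] for bifunctions), which we write out.

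Throughout, $X$ is a finite dimensional normed space and $Y$ is a metric space. The space $Z\neq\{0\}$ is a real Hausdorff topological vector space, and $C\subset Z$ is a pointed closed convex cone with a fixed $e\in\operatorname{int}C$. We write $z\le z'$ for $z'-z\in C$. The set $X_1\subseteq X$ is closed and convex, and $K\subseteq Y$ is closed. The maps $g:X_1\to Y$ and $h:X_1\times X_1\to Z$ are continuous, with $h(x,x)=0$ on $X_1$. The feasible set $X_0=\{x\in X_1:g(x)\in K\}$ is assumed nonempty. We denote by $\bar X$ the solution set of

$$\text{(VEP)}\qquad \text{find } \bar x\in X_0 \text{ with } h(\bar x,y)\notin-\operatorname{int}C\quad\forall y\in X_0 .$$

Infeasibility of $x\in X_1$ is measured by

$$\varphi_1(x)=\operatorname{dist}(x,X_0)\qquad\text{or}\qquad \varphi_2(x)=\operatorname{dist}(g(x),K).$$

Both functions are continuous and vanish exactly on $X_0$.

**Definition 1.1.** A sequence $\{x_n\}\subseteq X_1$ is *$\varphi_i$-approximating* if, for some numbers $0\le\epsilon_n\to0$,

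$$\varphi_i(x_n)\le\epsilon_n, \tag{1}$$

$$h(x_n,y)+\epsilon_ne\notin-\operatorname{int}C\quad\forall y\in X_0. \tag{2}$$

**Definition 1.2.** (VEP) is *Levitin-Polyak well-posed* if $\bar X\ne\emptyset$ and every $\varphi_1$-approximating sequence has a cluster point in $\bar X$. With $\varphi_2$ in place of $\varphi_1$, it is called *generalized Levitin-Polyak well-posed*.

**Definition 1.3.** Let $D\subseteq X_1$. On $D$, the map $h$ is

(i) *$C$-monotone* if $h(x,y)\le-h(y,x)$ for all $x,y\in D$;

(ii) *$C$-convex* if $h(x,(1-t)y+ty')\le(1-t)h(x,y)+th(x,y')$ for all $x,y,y'\in D$ and $t\in[0,1]$;

(iii) *$C$-coercive* if $D$ is bounded, or if some $x_0\in D$ satisfies $-h(x,x_0)/\|x\|\to+\infty$ as $\|x\|\to\infty$ in $D$. The limit means that for each $c\in C$ we have $-h(x,x_0)/\|x\|\ge c$ whenever $x\in D$ has sufficiently large norm.

Let $C^{*0}$ be the set of continuous linear functionals $\lambda$ on $Z$ with $\lambda\ge0$ on $C$ and $\lambda(e)=1$. Each of them is positive on $\operatorname{int}C$. Our only outside tool is the Hahn-Banach separation theorem [9, Theorem 3.4(a)], in the following form.

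**(S)** *If a nonempty convex set $A\subseteq Z$ is disjoint from $-\operatorname{int}C$, then some $\lambda\in C^{*0}$ is nonnegative on $A$.*

Indeed, separation gives a continuous linear $\lambda\neq0$ with $-\lambda(c)<\lambda(a)$ for all $c\in\operatorname{int}C$ and $a\in A$. Scaling $c$ shows that $\lambda\ge0$ on $A$ and on $\operatorname{int}C$, hence on $C$. Then $\lambda(e)>0$, and we normalize.

## 2 Main results

The complement of $-\operatorname{int}C$ is closed. Passing to the limit in (1) and (2) therefore shows that every cluster point of a $\varphi_i$-approximating sequence lies in $\bar X$. So if $\bar X\neq\emptyset$ and the corresponding well-posedness fails, some $\varphi_i$-approximating sequence has no cluster point. As $X$ is finite dimensional, a subsequence satisfies

$$1\ge s_n:=\frac1{\|x_n\|}\to0,\qquad s_nx_n\to d,\qquad \|d\|=1. \tag{3}$$

It remains to exclude such sequences. Given one, put

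$$W(y)=\{w\in Z:\ s_nh(x_n,y)\le w\ \text{ for all large } n\},\qquad y\in X_1 .$$

**Lemma 2.1.** *Let $h$ be $C$-monotone and $C$-convex on a set $D$ with $X_0\subseteq D\subseteq X_1$, and let $\{x_n\}\subseteq D$ satisfy (2) and (3). Then:*

(a) *$(1-t)W(y)+tW(y')\subseteq W((1-t)y+ty')$ for $y,y'\in D$ and $t\in[0,1]$;*

(b) *$W(y)\cap(-\operatorname{int}C)=\emptyset$ for $y\in X_0$;*

(c) *$h(y,u)-h(y,u+d)+\eta e\in W(y)$ for $u,y\in X_0$ and $\eta>0$.*

**Proof.** Part (a) is the $C$-convexity of $h(x_n,\cdot)$.

If $w\in W(y)\cap(-\operatorname{int}C)$, then for large $n$

$$s_n\big(h(x_n,y)+\epsilon_ne\big)\le w+s_n\epsilon_ne\in-\operatorname{int}C .$$

Since $\operatorname{int}C+C\subseteq\operatorname{int}C$, this contradicts (2). Thus (b) holds.

For (c), the points $u_n=(1-s_n)u+s_nx_n$ lie in $X_1$ and tend to $u+d$, so $u+d\in X_1$. Monotonicity and then convexity give

$$s_nh(x_n,y)\le-s_nh(y,x_n)\le(1-s_n)h(y,u)-h(y,u_n).$$

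The right side tends to $h(y,u)-h(y,u+d)$. As $\eta e\in\operatorname{int}C$, it is eventually at most this limit plus $\eta e$. □

For $D\subseteq X_1$, let

$$Q(D)=\{q\in X_0:\ \text{for each } x\in D \text{ there is } t\in(0,1) \text{ with } (1-t)x+tq\in X_0\}.$$

**Theorem 2.1.** *Let $\bar X\neq\emptyset$, $\delta>0$ and $D=\{x\in X_1:\varphi_1(x)\le\delta\}$. If $h$ is $C$-monotone, $C$-convex and $C$-coercive on $D$, and $Q(D)\ne\emptyset$, then (VEP) is Levitin-Polyak well-posed.*

**Proof.** Otherwise some sequence satisfies (1)–(3), and by (1) we may take it in $D$. Then $D$ is unbounded, so coercivity supplies a point $x_0$. Every $w\in Z$ satisfies $-Me\le w$ for some $M>0$, and hence $W(x_0)=Z$.

Choose $q\in Q(D)$ and $t\in(0,1)$ with $y=(1-t)x_0+tq\in X_0$. By (c), $W(q)\neq\emptyset$. So (a) gives $W(y)\supseteq(1-t)Z+tW(q)=Z$, contrary to (b). □

**Corollary 2.1.** *If the hypotheses of Theorem 2.1 hold with $D=\{x\in X_1:\varphi_2(x)\le\delta\}$, then (VEP) is generalized Levitin-Polyak well-posed.*

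**Proof.** The preceding proof used $\varphi_1$ only to place $X_0$ and a tail of the sequence in $D$, and $\varphi_2$ does the same. □

**Assumption 2.1.** $Y$ is a normed space and $K$ is a closed convex cone. The map $g$ is $K$-concave, that is, $g((1-t)x+ty)\in(1-t)g(x)+tg(y)+K$ for $x,y\in X_1$ and $t\in[0,1]$. The map $h$ is $C$-monotone and $C$-convex on $X_1$.

Under this assumption $\varphi_2$ is convex, because $\operatorname{dist}(\cdot,K)$ is convex and does not increase when an element of $K$ is added to its argument. Hence $X_0$ is convex, and so is $\varphi_1$. For $\lambda\in C^{*0}$, the solution set of the scalarized problem is

$$\bar X_\lambda=\{x\in X_0:\ \lambda(h(x,y))\ge0\quad\forall y\in X_0\}.$$

Since $\lambda>0$ on $\operatorname{int}C$, we have $\bar X_\lambda\subseteq\bar X$.

**Theorem 2.2.** *Under Assumption 2.1, if $\bar X_\lambda$ is nonempty and compact for every $\lambda\in C^{*0}$, then (VEP) is Levitin-Polyak well-posed.*

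**Proof.** By (S) with $A=\{0\}$, the set $C^{*0}$ is nonempty, so $\bar X\ne\emptyset$. Suppose that a sequence satisfies (1)–(3). By Lemma 2.1 with $D=X_1$, the set $\bigcup_{y\in X_0}W(y)$ is nonempty, convex and disjoint from $-\operatorname{int}C$. By (S), some $\lambda\in C^{*0}$ is nonnegative on it. Write $f=\lambda\circ h$. Letting $\eta\downarrow0$ in (c) gives

$$f(y,u+d)\le f(y,u)\qquad\forall u,y\in X_0. \tag{4}$$

Take $u\in\bar X_\lambda$ and put $v=u+d$. We show that $v\in\bar X_\lambda$. First, $v\in X_0$, because

$$\varphi_1(v)=\lim\varphi_1((1-s_n)u+s_nx_n)\le\lim s_n\epsilon_n=0 .$$

Next, (4) and monotonicity give $f(y,v)\le f(y,u)\le-f(u,y)\le0$ for all $y\in X_0$. Fix $y\in X_0$ and apply this at $y_t=(1-t)v+ty\in X_0$, where $0<t<1$:

$$0=f(y_t,y_t)\le(1-t)f(y_t,v)+tf(y_t,y)\le tf(y_t,y).$$

Dividing by $t$ and letting $t\downarrow0$ yields $f(v,y)\ge0$.

Thus $\bar X_\lambda+d\subseteq\bar X_\lambda$ with $d\ne0$, which is impossible for a nonempty bounded set. □

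**Corollary 2.2.** *Under the hypotheses of Theorem 2.2, (VEP) is generalized Levitin-Polyak well-posed.*

**Proof.** Replace $\varphi_1$ by $\varphi_2$ in the preceding proof. It too is convex and continuous, with zero set $X_0$. □

**Remark 2.1.** These four statements contain the equally numbered ones of [10]. We have omitted the Gateaux differentiability of $h(x,\cdot)$ and the convexity of $X_0$ from Theorem 2.1 and Corollary 2.1, and the condition $\operatorname{int}K\ne\emptyset$ from Assumption 2.1. The printed definition of $Q$ in [10] has $x_0$ where we have $q$. Our reading is the one used in the proof there. If that symbol is instead read as the coercivity point, the condition forces $x_0\in X_0$, and then $W(x_0)=Z$ contradicts (b) directly.
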